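# Ridge Regression under Covariate Shift: When Is Linear Good Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the norm constraints under which linear estimators are minimax optimal up to a constant factor for every covariate shift. They are exactly the norms of type 2. Let $T$ be the type 2 constant of a norm on $\mathbb R^d$, and let $\Gamma$ be the largest ratio of linear minimax risk to minimax risk over all designs and targets. We prove that
$$c\,\max\Bigl\{\frac{T^2}{\log^2(2d)},\ \frac{T}{\log(2T)}\Bigr\}\ \le\ \Gamma\ \le\ 13\,T^2 .$$
A generalised ridge estimator achieves the upper bound. The lower bound holds already for Gaussian source and target distributions, and the characterisation remains true for deterministic designs. A large ratio always comes from a weighted $\ell_1$ constraint hidden in a subspace. For $\ell_p$ and Schatten balls we find $\Gamma$ up to universal constants.

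## 1 Introduction

In regression under covariate shift, a predictor is fitted to labelled data from a source distribution and judged by its error under a target distribution. Many standard methods for this task are linear in the labels once their tuning parameters are fixed. Examples are ridge regression, kernel ridge regression and importance-weighted least squares. The cost of this restriction is measured by the ratio of the linear minimax risk to the unrestricted minimax risk over a given class of regression functions.

The ratio is known to be small in the following situations:

- *One linear functional.* For a convex class, a deterministic design and a loss of rank one, affine estimators lose at most a factor 1.25 (Donoho [4]).
- *Diagonal problems.* The same bound holds for orthosymmetric, quadratically convex classes if design and loss are diagonal (Donoho, Liu and MacGibbon [5]).
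- *Ellipsoids.* Lei et al. [11] proved a constant bound for several kinds of covariate shift. Pathak et al. [15] did so for arbitrary random designs and quadratic losses.
- *Ellitopes and spectratopes.* For these classes, which include the $\ell_p$ balls with $p\ge2$, Juditsky and Nemirovski [8,9] proved logarithmic bounds for deterministic designs.

In contrast, the ratio is unbounded for $\ell_p$ balls with $p<2$ [5]. Separations of this kind are a common explanation for the advantage of neural networks over kernel methods (Hayakawa and Suzuki [7]). The worst case of the ratio over all sampling schemes also appears in a question of Chen et al. [3] about bounded values in a finite population.

These results leave open which classes have a bounded ratio whatever the source and the target are. We answer this question for all norm-constrained classes of linear predictors. The ratio is bounded if and only if the norm has type 2, with bounds in both directions that do not depend on the dimension.

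Most of the work goes into necessity. Its analogue for noise-free deterministic designs is the converse of Maurey's extension theorem [12]. There, to our knowledge, only the strictly weaker property of weak type 2 has been derived in general (Milman and Pisier [13]). We show that the statistical problem forces type 2 itself.

Section 2 fixes the setting. In Section 3 we describe a structure on which linear estimators fail. Section 4 shows that it is the only obstruction and proves the main result (Theorem 1), which Section 5 compares with earlier work. Section 6 treats $\ell_p$ and Schatten balls, and Section 7 sums up.

## 2 Assumptions and Notation

### 2.1 Setting for Regression under Covariate Shift

**Assumption 1.** $K$ is the closed unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$. A *design* is a random pair $(X,M)$ with known distribution, where $X$ is an $n\times d$ matrix and $M$ is a positive semidefinite $d\times d$ matrix with $E[\operatorname{tr}M]<\infty$. We observe $(X,M)$ and
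$$y=X\theta+\xi .$$
Here $\theta\in K$ is unknown and $\xi\sim\mathcal N(0,I_n)$ is independent of $(X,M)$. The *risk* of an estimator $\hat\theta$ is $E[(\hat\theta-\theta)^\top M(\hat\theta-\theta)]$.

*Interpretation.* Suppose that the rows of $X$ are drawn independently from a source distribution $P$, and that $M=E_Q[xx^\top]$ for a target distribution $Q$. Then the risk is the excess prediction error under $Q$. We call such a design *Gaussian* if $P$ and $Q$ are centred normal distributions. A design is *deterministic* if $(X,M)$ is constant. Other positive noise levels are covered by rescaling $X$.

*The price of linearity.* Let $R^*$ be the infimum over all estimators of the supremum of the risk over $K$. Let $R_{\rm lin}$ be the same infimum over the *linear* estimators $\hat\theta=L(X,M)\,y$. Define
$$\Gamma=\sup R_{\rm lin}/R^*,$$
where the supremum runs over all $n$ and all designs with $R^*>0$. The suprema over Gaussian and over deterministic designs are denoted by $\Gamma_{\rm G}$ and $\Gamma_{\rm det}$. All three are invariant under linear changes of coordinates.

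*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of $\|\cdot\|$ and $\preceq$ for the semidefinite order. The $g_i$ are independent standard normal variables, the $\varepsilon_i$ are independent uniform signs, and $G_\Sigma\sim\mathcal N(0,\Sigma)$. The letters $c$ and $C$ denote positive universal constants which may change from line to line.

### 2.2 Two Constants from the Geometry of Normed Spaces

The *type 2 constant* $T\ge1$ is the smallest number such that
$$E\Bigl\|\sum_i g_ix_i\Bigr\|^2\le T^2\sum_i\|x_i\|^2$$
for all finite families of vectors $x_i$. Let $\mathcal S$ be the convex hull of $\{\theta\theta^\top:\theta\in K\}$. This compact set consists of the matrices $\sum_i x_ix_i^\top$ with $\sum_i\|x_i\|^2\le1$. Hence
$$T^2=\max_{\Sigma\in\mathcal S}E\|G_\Sigma\|^2. \tag{1}$$

Let $Z$ be standard normal in $\mathbb R^N$. For $f:\mathbb R^N\to\mathbb R^d$ put
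$$\|f\|_{L_2}=\bigl(E\|f(Z)\|^2\bigr)^{1/2},\qquad (\mathcal Gf)(z)=E[f(Z)Z^\top]\,z .$$
The *K-convexity constant* $\kappa$ is the smallest number with $\|\mathcal Gf\|_{L_2}\le\kappa\|f\|_{L_2}$ for all $N$ and $f$. Since $\mathcal G$ is self-adjoint, the dual norm has the same constant.

We use three known facts.

- **(F1)** Every norm on a space of dimension $k$ has $\kappa\le C\log(2k)$ (Pisier [19], Theorem 2.5, together with John's theorem).
- **(F2)** For bounded $A\subset\mathbb R^k$, we have $E\sup_{a\in A}\sum_i\varepsilon_i|a_i|\le E\sup_{a\in A}\sum_i\varepsilon_ia_i$ (contraction principle, Ledoux and Talagrand [10], Theorem 4.12 and its proof).
- **(F3)** If $\Sigma\preceq\Sigma'$, then $E\phi(G_\Sigma)\le E\phi(G_{\Sigma'})$ for convex $\phi$, by Jensen's inequality.

### 2.3 More on Linear Estimators

For a linear estimator $Ly$ and $\Sigma\succeq0$ put
$$r(L,\Sigma)=E\operatorname{tr}\Bigl(M\bigl[(I-LX)\Sigma(I-LX)^\top+LL^\top\bigr]\Bigr).$$
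Then $r(L,\theta\theta^\top)$ is the risk at $\theta$, and $r(L,\Sigma)$ is the average risk under the prior $\mathcal N(0,\Sigma)$. The latter is minimised by the posterior mean $L_\Sigma y$, where
$$L_\Sigma=\Sigma X^\top(X\Sigma X^\top+I)^{-1}.$$
We call $L_\Sigma y$ a *ridge estimator*. For invertible $\Sigma$ it minimises $|y-Xu|^2+u^\top\Sigma^{-1}u$ over $u$.

Let $B(\Sigma)=r(L_\Sigma,\Sigma)=\min_Lr(L,\Sigma)$. The formula for $r$ shows that $B$ is monotone and that $B(a\Sigma)\ge aB(\Sigma)$ for $0\le a\le1$. Moreover, $B$ is continuous by dominated convergence, because the posterior covariance is at most $\Sigma$.

The following saddle point property is classical (see Pilz [16], and Pathak et al. [15] for random designs). We include a proof for the present setting.

**Lemma 1.** *Let $\Sigma^*$ maximise $B$ on $\mathcal S$. Then $R_{\rm lin}=B(\Sigma^*)$, and the ridge estimator $L_{\Sigma^*}y$ attains $R_{\rm lin}$.*

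*Proof.* Since $r(L,\cdot)$ is affine, every $L$ satisfies $\sup_{\theta\in K}r(L,\theta\theta^\top)\ge r(L,\Sigma^*)\ge B(\Sigma^*)$. Conversely, fix $\theta\in K$ and let $\Sigma_t=(1-t)\Sigma^*+t\,\theta\theta^\top$ for $0<t<1$. Then
$$B(\Sigma^*)\ge B(\Sigma_t)\ge(1-t)B(\Sigma^*)+t\,r(L_{\Sigma_t},\theta\theta^\top).$$
Hence $r(L_{\Sigma_t},\theta\theta^\top)\le B(\Sigma^*)$. Let $t\to0$ and apply Fatou's lemma. ∎

The question of this paper can therefore be put as follows. *For which norms is a suitably chosen ridge estimator within a constant factor of the minimax risk for every design?*

## 3 Hidden Sparsity Defeats Linear Estimators

By Lemma 1, linear estimators see $K$ only through the second moments in $\mathcal S$. Other estimators can also exploit an $\ell_1$ constraint, even if it holds only on a subspace.

**Definition 1.** A *sparse system* consists of vectors $e_1,\dots,e_m\in\mathbb R^d$ and numbers $\lambda_1,\dots,\lambda_m>0$ such that

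- (a) $\sum_ie_ie_i^\top\preceq\Sigma$ for some $\Sigma\in\mathcal S$, and
- (b) $\|\sum_iz_ie_i\|\ge\sum_i\lambda_i|z_i|$ for all $z\in\mathbb R^m$.

Its *weight* is $\lambda=\sum_i\lambda_i$. The supremum of the weights of all sparse systems is denoted by $\Lambda$.

If $\|u\|_*\le1$, then (a) gives $\langle u,e_i\rangle^2\le u^\top\Sigma u\le1$. Therefore $\lambda_i\le\|e_i\|\le1$. A single vector of norm 1 forms a sparse system of weight 1. Taking $z_i=g_i$ in (b) and using (F3) and (1), we obtain
$$1\le\Lambda\le\sqrt{\pi/2}\;T. \tag{2}$$
A sparse system for the restriction of the norm to a subspace is also a sparse system for the whole space.

**Example 1.** Consider the $\ell_p$ norm on $\mathbb R^d$, $d\ge2$.

(i) For $p\le2$, let the $e_i$ be the coordinate vectors divided by $\sqrt d$. By Hölder's inequality, (b) holds with $\lambda_i=d^{1/p-3/2}$. Hence $\Lambda\ge d^{1/p-1/2}$.

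(ii) For $p\ge2$, let $m=\lfloor\min\{p,\log_2d\}\rfloor$ and label $2^m$ of the coordinates by $s\in\{-1,1\}^m$. Let $x_i$ have the entry $2^{-m/p}s_i$ at coordinate $s$ and zeros elsewhere. Then $\|x_i\|=1$. The coordinate whose signs agree with those of $z$ shows that $\|\sum_iz_ix_i\|\ge\frac12\sum_i|z_i|$. With $e_i=x_i/\sqrt m$ we get $\Lambda\ge\sqrt m/2$. ∎

To exploit a sparse system, we use a design which reveals $\theta$ except for its component in one random direction. That component is then recovered by minimising an $\ell_{3/2}$ norm. For $z\in\mathbb R^m$ and a Euclidean unit vector $v\in\mathbb R^m$, define
$$t(z,v)=\operatorname*{arg\,min}_{t\in\mathbb R}\ \sum_i|z_i+tv_i|^{3/2}.$$
By strict convexity, the minimiser is unique and continuous in $(z,v)$.

**Lemma 2.** *Fix $z\in\mathbb R^m$ and numbers $a_i\ge0$ with $\sum_ia_i^2=1$. Let $v_i=\varepsilon_ia_i$. Then*
$$E\,t(z,v)^2\le56\Bigl(\sum_ia_i^2|z_i|\Bigr)^2 .$$

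*Proof.* Write $t=t(z,v)$, $\mu=\sum_ia_i^2|z_i|$ and $\psi(x)=\operatorname{sgn}(x)|x|^{1/2}$. The Rademacher sum $S=\sum_iv_i\psi(z_i)$ has $ES^2=\mu$ and $ES^4\le3\mu^2$. The first-order condition for $t$ gives
$$-S=\sum_iv_i\bigl(\psi(z_i+tv_i)-\psi(z_i)\bigr).$$
Suppose that $t\ne0$. All non-zero terms on the right have the sign of $t$. Between $z_i$ and $z_i+tv_i$, the derivative of $\psi$ is at least $\frac12(|z_i|+|t|)^{-1/2}$. By Jensen's inequality,
$$|S|\ge\frac{|t|}2\sum_i\frac{a_i^2}{\sqrt{|z_i|+|t|}}\ge\frac{|t|}{2\sqrt{\mu+|t|}} .$$
Thus $t^2\le4\mu S^2+4S^2|t|\le4\mu S^2+8S^4+t^2/2$. It follows that $t^2\le8\mu S^2+16S^4$, which also holds if $t=0$. Taking expectations proves the claim. ∎

**Proposition 1.** *Under Assumption 1,*
$$\Gamma_{\rm G}\ge c\,\Lambda^2\qquad\text{and}\qquad\Gamma_{\rm det}\ge c\,\Lambda/\sqrt{\log(2\Lambda)} .$$

*Proof.* Both ratios are at least 1. So it suffices to fix a sparse system of weight $\lambda\ge10$ and to prove the bounds with $\lambda$ in place of $\Lambda$.

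*Step 1: Coordinates.* By (b), the $e_i$ are linearly independent. Complete them to a basis with $\sum_{i>m}\|e_i\|^2\le1$, and change coordinates so that this is the standard basis. The average of the matrix $\Sigma$ in (a) and of $\sum_{i>m}e_ie_i^\top$ belongs to $\mathcal S$ and dominates $I/2$. By Lemma 1, every design satisfies
$$R_{\rm lin}\ge B(I/2)=E\operatorname{tr}\bigl(M(2I+X^\top X)^{-1}\bigr). \tag{3}$$

Let $V=\operatorname{span}(e_1,\dots,e_m)$ and $p_i=\lambda_i/\lambda$. Then $\sum_ip_i=1$ and $p_i\le1/10$. Fix $\rho>0$ with $\rho|u|^2\le\|u\|^2$ for all $u$. Let $b(\theta)$ be the minimiser of $\|u\|^2+\rho|u|^2$ over $u\in\theta+V$. The map $b$ is continuous, depends only on the coset $\theta+V$, and satisfies $\|b(\theta)\|\le\sqrt2\|\theta\|$. The remainder $z(\theta)=\theta-b(\theta)$ lies in $V$, so (b) yields
$$\sum_{i\le m}p_i|z_i(\theta)|\le3/\lambda\qquad\text{for all }\theta\in K. \tag{4}$$

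*Step 2: Recovery from a line.* For a Euclidean unit vector $v\in V$, let
$$\delta(\theta,v)=\theta+t(z(\theta),v)\,v .$$
This map is continuous. Since $z(\theta+sv)=z(\theta)+sv$, it depends only on the line $\theta+\mathbb Rv$.

For $0\le\eta\le1$ define the $d\times d$ matrix $D_\eta=\operatorname{diag}(p_1,\dots,p_m,\eta,\dots,\eta)$. Let $v_\eta=D_\eta^{1/2}g/|D_\eta^{1/2}g|$, with $g$ standard normal in $\mathbb R^d$. Then $v_0\in V$, and $v_\eta\to v_0$ almost surely as $\eta\to0$.

Put $Y=\sum_{i\le m}p_ig_i^2$. For $s\ge0$, concavity gives $\log(1+2sp_i)\ge10p_i\log(1+s/5)$. Hence $Ee^{-sY}\le(1+s/5)^{-5}$ and
$$EY^{-4}=\frac16\int_0^\infty s^3\,Ee^{-sY}\,ds\le C .$$
By the Cauchy–Schwarz inequality, $Ev_{0,i}^4=p_i^2E[g_i^4Y^{-2}]\le Cp_i^2$. Apply Lemma 2 conditionally on the $|g_i|$, and then use Minkowski's inequality and (4). For all $\theta\in K$ this gives
$$E|\delta(\theta,v_0)-\theta|^2\le56\,E\Bigl(\sum_{i\le m}v_{0,i}^2|z_i(\theta)|\Bigr)^2\le C/\lambda^2. \tag{5}$$

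*Step 3: A Gaussian design.* For $\eta>0$ take
$$P=\mathcal N(0,\eta^{-2}D_\eta^{-1}),\qquad Q=\mathcal N(0,I),\qquad n=d-1.$$
Then $M=I$ and $X$ has a non-trivial kernel, so (3) gives $R_{\rm lin}\ge1/2$.

Write $X=\eta^{-1}\Xi D_\eta^{-1/2}$, where $\Xi$ has independent standard normal entries. The kernel of $\Xi$ is a uniformly distributed line, so we may assume that $g$ spans it. Then $\ker X=\mathbb Rv_\eta$, and $X$ determines $v_0$ up to sign. Let $s_{\min}>0$ be the smallest of the $d-1$ singular values of $\Xi$. Since $XX^\top\succeq\eta^{-2}\Xi\Xi^\top$, those of $X$ are at least $s_{\min}/\eta$.

Let $\theta'$ be a measurable minimiser of $|y-Xu|$ over $u\in K$, and define the estimator $\hat\theta=\delta(\theta',v_0)$. We have $|X(\theta'-\theta)|\le2|\xi|$, so $\theta'-\theta$ is within distance $2\eta|\xi|/s_{\min}$ of $\mathbb Rv_\eta$. Let $w$ be the component of $\theta'-\theta$ orthogonal to $v_0$, and let $\Delta$ be the Euclidean diameter of $K$. Then $\hat\theta=\delta(\theta+w,v_0)$ and
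$$|w|\le\min\bigl\{\Delta,\ \Delta\,|v_\eta-v_0|+2\eta|\xi|/s_{\min}\bigr\}.$$
This bound does not depend on $\theta$ and tends to 0 almost surely as $\eta\to0$. As $\delta$ is uniformly continuous on compact sets, dominated convergence gives
$$\sup_{\theta\in K}E|\hat\theta-\delta(\theta,v_0)|^2\to0 .$$
By (5), we have $R^*\le C/\lambda^2$ for small $\eta$. This proves the first bound.

*Step 4: A deterministic design.* Take $M=D_0$ and $X=\operatorname{diag}(1,\dots,1,\eta^{-1},\dots,\eta^{-1})$, with $m$ ones. Then (3) gives $R_{\rm lin}\ge1/3$.

Let $\chi(x)=\operatorname{sgn}(x)(|x|-\alpha)_+$ be soft thresholding at $\alpha=\sqrt{2\log\lambda}$. Put $\theta'=X^{-1}y$ and $\hat\theta=b(\theta')+\chi(z(\theta'))$, with $\chi$ applied to each coordinate. Modulo $V$, the vector $\theta'$ equals $\theta+\eta\xi$. Since $b$ is continuous and of linear growth, $b(\theta')\to b(\theta)$ in mean square as $\eta\to0$, uniformly on $K$. Since $\chi$ is Lipschitz, the risk converges uniformly on $K$ to
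$$\sum_{i\le m}p_i\,E\bigl(\chi(z_i+\xi_i)-z_i\bigr)^2,\qquad z=z(\theta).$$

The difference $\chi(z_i+\xi_i)-\chi(\xi_i)$ lies between $0$ and $z_i$. Also $|\chi(z_i+\xi_i)-z_i|\le|\xi_i|+\alpha$. Together these give
$$|\chi(z_i+\xi_i)-z_i|\le\min\{|z_i|,2\alpha\}+(|\xi_i|-\alpha)_+ .$$
We have $\min\{|z_i|,2\alpha\}^2\le2\alpha|z_i|$ and $E(|\xi_i|-\alpha)_+^2\le e^{-\alpha^2/2}=1/\lambda$. By (4), the limiting risk is at most $(12\alpha+2)/\lambda$. This proves the second bound. ∎

## 4 Linear Estimators and Type 2

We first show that type 2 is sufficient. Restricting a normal prior to the parameter set is a device that goes back to Pinsker [17]. Here it is enough that the set has prior probability $2/3$.

**Proposition 2.** *Under Assumption 1, every design satisfies $R_{\rm lin}\le13\,T^2R^*$.*

*Proof.* Let $\Sigma=\Sigma^*/(3T^2)$, with $\Sigma^*$ as in Lemma 1. Draw the parameter $\Theta$ from $\mathcal N(0,\Sigma)$, independently of $(X,M,\xi)$. By (1) and Markov's inequality, the event $H=\{\Theta\in K\}$ has probability $h\ge2/3$.

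Fix an estimator and condition on $(X,M)$, which leaves $h$ unchanged. Write $M=\sum_ju_ju_j^\top$. Given $y$, the variable $\langle u_j,\Theta\rangle$ is normal, with a variance $s_j^2$ that does not depend on $y$. If $s_j>0$, the error $\zeta_j=\langle u_j,\hat\theta-\Theta\rangle$ therefore satisfies $\Pr[\zeta_j^2\le t]\le\sqrt{2t/\pi}/s_j$. Hence
$$E[\zeta_j^2\mathbf 1_H]\ge\int_0^\infty\Bigl(h-\frac{\sqrt{2t/\pi}}{s_j}\Bigr)_+dt=\frac\pi6h^3s_j^2 .$$
The resulting bound is trivial if $s_j=0$. Sum over $j$ and average over $(X,M)$. Since $E\sum_js_j^2=B(\Sigma)$, we get
$$E\bigl[(\hat\theta-\Theta)^\top M(\hat\theta-\Theta)\bigm|H\bigr]\ge\frac\pi6h^2B(\Sigma)\ge\frac{2\pi}{81\,T^2}\,R_{\rm lin}.$$
The left side is an average of the risk over $K$, and $81/(2\pi)<13$. ∎

For the converse, we have to find a heavy sparse system whenever $T$ is large. The next lemma does this up to a factor $\kappa$. Its first step is the duality argument of Figiel and Tomczak-Jaegermann [6]. Its second step applies the symmetrisation proof of the $M^*$ bound (see Vershynin [20]) to all scales at once, so that nothing is lost in the number of scales.

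**Lemma 3.** *Every norm on a finite-dimensional space satisfies $T\le31\,\kappa\,\Lambda$.*

*Proof.* By (1) and continuity, there is an invertible $\Sigma\in\mathcal S$ with $E\|G_\Sigma\|^2\ge T^2/4$. Choose coordinates in which $\Sigma=I$, and write $G=G_I$. By duality, there is a function $f$ with $E\|f(G)\|_*^2=1$ and $E\langle f(G),G\rangle\ge T/2$.

The matrix $A=E[f(G)G^\top]$ satisfies $\operatorname{tr}A\ge T/2$ and $E\|AG\|_*\le\kappa$. Let $U=(AA^\top)^{1/2}$. Then $UG$ has the same law as $AG$, and $\operatorname{tr}U\ge\operatorname{tr}A$. After a rotation of the coordinates, we have $U=\operatorname{diag}(u_1,\dots,u_d)$ with
$$\sum_iu_i\ge T/2,\qquad E\|UG\|_*\le\kappa. \tag{6}$$
As $I\in\mathcal S$, for each $i$ there is a $\theta\in K$ with $|\theta_i|\ge1$. Thus $\kappa\ge E|\langle UG,\theta\rangle|\ge\sqrt{2/\pi}\,u_i$, and so
$$\max_iu_i\le\sqrt{\pi/2}\;\kappa. \tag{7}$$

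For $j\in\mathbb Z$ let $I_j=\{i:2^j\le u_i<2^{j+1}\}$ and $m_j=\lfloor|I_j|/2\rfloor$. Let $\Pi_j$ be the projection onto the coordinates in $I_j$. For each $j$ with $m_j\ge1$, draw independent vectors
$$a_{j1},\dots,a_{jm_j}\sim\mathcal N(0,\,4^jm_j^{-1}\Pi_j),$$
independently for different $j$. The sum of all these vectors has covariance at most $U^2$. By symmetrisation, (F2), (F3) and (6),
$$E\sup_{\theta\in K}\sum_{j,l}\bigl(E|\langle a_{jl},\theta\rangle|-|\langle a_{jl},\theta\rangle|\bigr)\le2E\Bigl\|\sum_{j,l}\varepsilon_{jl}a_{jl}\Bigr\|_*\le2\kappa .$$
Fix a realisation for which the supremum is at most $2\kappa$. Since $E|\langle a_{jl},\theta\rangle|=\sqrt{2/\pi}\,2^jm_j^{-1/2}|\Pi_j\theta|$, every $\theta$ orthogonal to all the $a_{jl}$ satisfies
$$\sum_j2^j\sqrt{m_j}\,|\Pi_j\theta|\le\sqrt{2\pi}\,\kappa\,\|\theta\|. \tag{8}$$

The range of $\Pi_j$ has dimension at least $2m_j$. So it contains $m_j$ orthonormal vectors $e_{jl}$ which are orthogonal to $a_{j1},\dots,a_{jm_j}$. The vectors $e_{jl}$ from all blocks are orthonormal, which gives (a). Because $\sum_l|z_l|\le\sqrt{m_j}\,|z|$ on $\mathbb R^{m_j}$, inequality (8) gives (b) with $\lambda_{jl}=2^j/(\sqrt{2\pi}\,\kappa)$. Therefore
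$$\sum_j2^jm_j\le\sqrt{2\pi}\,\kappa\Lambda,$$
which is also true if all $m_j$ vanish. With (6), (7) and $\Lambda\ge1$, we conclude that
$$\frac T2\le\sum_{j:\,I_j\ne\emptyset}2^{j+1}(2m_j+1)\le4\sum_j2^jm_j+4\max_iu_i\le6\sqrt{2\pi}\,\kappa\Lambda .$$
Since $12\sqrt{2\pi}<31$, the assertion follows. ∎

It remains to bound $\kappa$ without reference to the dimension. Let $\tau_k$ be the smallest number such that
$$E\Bigl\|\sum_{i\le k}W_i\Bigr\|^2\le\tau_k^2\sum_{i\le k}E\|W_i\|^2$$
for all independent, centred, square-integrable random vectors $W_1,\dots,W_k$. Symmetrisation and Jensen's inequality give
$$E\Bigl\|\sum_iW_i\Bigr\|^2\le4E\Bigl\|\sum_i\varepsilon_iW_i\Bigr\|^2\le2\pi E\Bigl\|\sum_ig_iW_i\Bigr\|^2 .$$
Let $T_k$ be the largest type 2 constant of a subspace of dimension at most $k$. Conditioning on the $W_i$ shows that
$$\tau_k\le\sqrt{2\pi}\,T_k. \tag{9}$$

Pisier [18] proved that every Banach space of non-trivial type has finite $\kappa$. We need an explicit bound, but only for slowly growing $\tau_k$. In this case an elementary argument is available.

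**Lemma 4.** *For every integer $k\ge1$,*
$$\kappa\le\tau_k+\frac3{\sqrt k}\sum_{j\ge0}2^{-j}\,\tau_{4^jk}^2 .$$

*Proof.* Let $\|f\|_{L_2}\le1$. Passing to the odd part of $f$ preserves $\mathcal Gf$ and does not increase the norm. So we may assume that $f$ is centred. Below, all $Z_a$ and $Z'_b$ are independent standard normal vectors in $\mathbb R^N$.

Define the Ornstein–Uhlenbeck operators $O_rf(z)=Ef(rz+\sqrt{1-r^2}\,Z_1)$. They are contractions and satisfy $O_rO_s=O_{rs}$. If $W$ and $Z$ are jointly normal, each is standard, and $E[WZ^\top]=rI$, then $E[f(W)\mid Z]=O_rf(Z)$. Put
$$f_k=\sqrt k\;O_{1/\sqrt k}f .$$
This operation multiplies the Hermite component of degree $q\ge1$ by $k^{(1-q)/2}$. Hence $f_k\to\mathcal Gf$ in $L_2$ as $k\to\infty$.

With $Z=k^{-1/2}\sum_{a\le k}Z_a$, we have $f_k(Z)=E[k^{-1/2}\sum_af(Z_a)\mid Z]$. Therefore
$$\|f_k\|_{L_2}\le\tau_k. \tag{10}$$

Next consider the kernel
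$$\phi(z,z')=f\Bigl(\frac{z+z'}{\sqrt2}\Bigr)-O_{1/\sqrt2}f(z)-O_{1/\sqrt2}f(z').$$
It has $L_2$ norm at most 3, and it is centred in each argument when the other is fixed. Apply the definition of $\tau_k$ first given all the $Z_b'$ and then given $Z_1$:
$$E\Bigl\|\sum_{a,b\le k}\phi(Z_a,Z_b')\Bigr\|^2\le k\tau_k^2\,E\Bigl\|\sum_{b\le k}\phi(Z_1,Z_b')\Bigr\|^2\le9k^2\tau_k^4 .$$
Now let $Z=(2k)^{-1/2}\sum_{a\le k}(Z_a+Z_a')$. Its correlation with $(Z_a+Z_b')/\sqrt2$ is $1/\sqrt k$. Its correlation with $Z_a$ and with $Z_b'$ is $1/\sqrt{2k}$. Thus
$$E[\phi(Z_a,Z_b')\mid Z]=O_{1/\sqrt k}f(Z)-2\,O_{1/(2\sqrt k)}f(Z)=\frac{f_k(Z)-f_{4k}(Z)}{\sqrt k}.$$
Summing over the $k^2$ pairs and using Jensen's inequality, we obtain
$$\|f_k-f_{4k}\|_{L_2}\le3\tau_k^2/\sqrt k. \tag{11}$$
Since $\mathcal Gf=f_k+\sum_{j\ge0}(f_{4^{j+1}k}-f_{4^jk})$, the lemma follows from (10) and (11). ∎

Propositions 1 and 2 and Lemmas 3 and 4 combine to give the main result.

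**Theorem 1.** *There is a universal constant $c>0$ such that, under Assumption 1,*
$$c\,\max\Bigl\{\frac{T^2}{\log^2(2d)},\ \frac T{\log(2T)}\Bigr\}\le\Gamma_{\rm G}\le\Gamma\le13\,T^2
\qquad\text{and}\qquad
\frac{c\,\sqrt T}{\log(2T)}\le\Gamma_{\rm det}\le\Gamma .$$
*For any family of norms, in arbitrary finite dimensions, if one of the quantities $\Gamma$, $\Gamma_{\rm G}$, $\Gamma_{\rm det}$, $\Lambda$ and $T$ is bounded on the family, then all of them are.*

*Proof.* The upper bound is Proposition 2. Lemma 3 and (F1) give $\Lambda\ge cT/\log(2d)$. By Proposition 1, this implies $\Gamma_{\rm G}\ge cT^2/\log^2(2d)$.

Now apply Lemma 3 and (F1) to a subspace of dimension at most $k$. Its sparse systems are sparse systems of the whole space, so $T_k\le C\Lambda\log(2k)$. By (9), it follows that $\tau_k\le C\Lambda\log(2k)$ for every $k$. Lemma 4 with $k=\lceil\Lambda^4\rceil$ yields
$$\kappa\le C\Lambda\log(2\Lambda)+C\sum_{j\ge0}2^{-j}\bigl(j+\log(2\Lambda)\bigr)^2\le C\Lambda\log(2\Lambda).$$
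Insert this bound into Lemma 3 for the whole space:
$$T\le C\Lambda^2\log(2\Lambda). \tag{12}$$
By (2), we have $\log(2\Lambda)\le C\log(2T)$. Hence $\Lambda^2\ge cT/\log(2T)$, and Proposition 1 gives the two remaining lower bounds. The last statement follows from these bounds, (2) and (12). ∎

## 5 Discussion of Theorem 1

What does the theorem say about the origin of a large ratio? Proposition 1, Proposition 2 and (12) give
$$c\,\Lambda^2\le\Gamma\le C\Lambda^4\log^2(2\Lambda).$$
Suppose that some estimator beats all linear ones by a large factor for some design. Then the norm contains a heavy sparse system. There is then also a design on which soft thresholding, applied in suitable coordinates after a recentring, wins by a large factor. In this sense, sparsity is the only obstruction to linear estimation over norm balls.

For diagonal problems, Donoho et al. [5] identified quadratic convexity as the relevant property of the class. That notion refers to a fixed system of coordinates. Theorem 1 shows that type 2 takes its place once source and target may be in arbitrary position. The two conditions differ: cubes are quadratically convex, but their $\Gamma$ is unbounded by Corollary 1 below. Ellipsoids have $T=1$, so the near-optimality of linear estimators shown in [11,15] is recovered, although with a larger constant. Type 2 bodies also occur in the work of Neykov [14] on polynomial-time estimators that are minimax up to polylogarithmic factors.

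The closest earlier results in functional analysis concern a deterministic design without noise. There, $\sqrt{R^*}$ is comparable to the operator norm of $M^{1/2}$ on $\ker X$. The linear error $\sqrt{R_{\rm lin}}$ is the least norm of an extension of this operator to the whole space. Maurey's theorem [12] bounds the quotient by $T$, and Proposition 2 is a statistical counterpart of it.

In the converse direction, Milman and Pisier [13] showed that the extension property implies weak type 2. Weak type 2 controls $T$ up to logarithms of the dimension, so the first lower bound in Theorem 1 has a precursor in their work. The dimension-free bounds, on which the characterisation rests, do not follow in that way, because there are spaces of weak type 2 which fail to have type 2. Casazza and Nielsen [2] derived type 2 from the extension property for Banach lattices and, more generally, under the Gordon–Lewis property. Theorem 1 needs no such structure. It does not decide the general converse of Maurey's theorem, since our designs use randomness or noise.

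Two limits of the result should be stated.

- The theorem determines $\Gamma$ up to a factor $C\log^2(2d)$, and up to a polynomial independently of $d$. We do not know whether $\Gamma\ge cT^2$ holds for every norm.
- The lower bounds allow the covariates to range over all of $\mathbb R^d$. For a restricted family of designs, Proposition 2 still applies but type 2 need not be necessary. In particular, the lower bounds do not apply to the model of Chen et al. [3], in which only coordinates of $\theta$ are observed.

## 6 The Price of Linearity for $\ell_p$ and Schatten Balls

For the usual constraints of regression and matrix estimation, the upper and lower bounds match. We write $\asymp$ for equality up to universal constant factors.

**Corollary 1.** *Let $k\ge2$. Let $K$ be the unit ball of the $\ell_p$ norm on $\mathbb R^k$, or of the Schatten $p$-norm on real $k\times k$ matrices. Then*
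$$\Gamma\asymp\Gamma_{\rm G}\asymp\begin{cases}k^{2/p-1},&1\le p\le2,\\ \min\{p,\log(2k)\},&2\le p\le\infty.\end{cases}$$

*Proof.* The diagonal matrices form a copy of $\ell_p$ in the Schatten class. So Example 1 and Proposition 1 give the lower bounds in both cases.

For the upper bounds, it suffices by Proposition 2 to bound $T$ for the Schatten norm. If $p\le2$, this norm is within a factor $k^{1/p-1/2}$ of the Frobenius norm. Hence $T^2\le k^{2/p-1}$. If $2\le p<\infty$, Ball et al. [1] proved that
$$\tfrac12\bigl(\|A+A'\|^2+\|A-A'\|^2\bigr)\le\|A\|^2+(p-1)\|A'\|^2$$
for all matrices $A$ and $A'$. Since the $g_i$ are symmetric, induction on the number of summands gives $T^2\le p-1$. Finally, for $p\ge q=2+\log k$, the Schatten $p$-norm and $q$-norm differ by a factor of at most $k^{1/q}\le e$. In this range, $T^2\le e^2(1+\log k)$. ∎

For fixed $p\in[2,\infty)$, the logarithmic factors in the general bounds of [8,9] are therefore not needed. For the cube and the operator norm ball, the worst-case ratio is exactly of logarithmic order.

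## 7 Conclusions

Over a norm ball, suitably chosen ridge regression is minimax up to a constant under every covariate shift exactly when the norm has type 2. The answer is the same for arbitrary random designs, for Gaussian source and target distributions, and for deterministic designs. If type 2 fails, a weighted $\ell_1$ constraint is hidden in a subspace, and a non-linear estimator can exploit it.

For $\ell_p$ and Schatten balls, the worst-case ratio is of order $T^2$, and also of order $\Lambda^2$. Whether one of these two formulas holds for all norms remains open.

## References

1. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115 (1994)
2. Casazza, P.G., Nielsen, N.J.: The Maurey extension property for Banach spaces with the Gordon–Lewis property and related structures. Studia Math. 155 (2003)
3. Chen, J.Y., Valiant, G., Valiant, P.: Worst-case analysis for randomly collected data. In: NeurIPS (2020). arXiv:1911.03605
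4. Donoho, D.L.: Statistical estimation and optimal recovery. Ann. Statist. 22 (1994)
5. Donoho, D.L., Liu, R.C., MacGibbon, B.: Minimax risk over hyperrectangles, and implications. Ann. Statist. 18 (1990)
6. Figiel, T., Tomczak-Jaegermann, N.: Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math. 33 (1979)
7. Hayakawa, S., Suzuki, T.: On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. Neural Networks 123 (2020)
8. Juditsky, A., Nemirovski, A.: Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. 46 (2018)
9. Juditsky, A., Nemirovski, A.: Near-optimality of linear recovery from indirect observations. Math. Stat. Learn. 1 (2018)
10. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
11. Lei, Q., Hu, W., Lee, J.D.: Near-optimal linear regression under distribution shift. In: ICML (2021)
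12. Maurey, B.: Un théorème de prolongement. C. R. Acad. Sci. Paris Sér. A 279 (1974)
13. Milman, V.D., Pisier, G.: Banach spaces with a weak cotype 2 property. Israel J. Math. 54 (1986)
14. Neykov, M.: Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv preprint (2025)
15. Pathak, R., Wainwright, M.J., Xiao, L.: Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. Ann. Statist. 52 (2024)
16. Pilz, J.: Minimax linear regression estimation with symmetric parameter restrictions. J. Statist. Plann. Inference 13 (1986)
17. Pinsker, M.S.: Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm. 16 (1980)
18. Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. 115 (1982)
19. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
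20. Vershynin, R.: Estimation in high dimensions: A geometric perspective. In: Sampling Theory, a Renaissance. Birkhäuser (2015)
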